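# Estimates of Ratios of Normalizing Constants from Multiple Markov Chains with an Exact Student Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $k$ densities are known up to normalizing constants and that each is sampled by a Markov chain. Doss and Tan (2014) gave an estimate of the vector of ratios of the constants, a central limit theorem, and a consistent estimate of the limiting covariance matrix $W$. We show that the distributional approximation in this result can be removed without changing $W$. We assume that the densities have a common support, that the chains can be restarted, and that they are geometrically ergodic or polynomially ergodic of order greater than one. We construct a randomized sequential estimate and a strongly consistent estimate of $W$. For every nominal sample size $n$ beyond a threshold that depends on the problem, the studentized error has *exactly* a multivariate $t$ distribution with known degrees of freedom. With probability tending to one the procedure uses at most $n$ steps. Under geometric ergodicity, the probability of needing more can be made $\exp(-n^{1/3-o(1)})$. The expected number of steps can be infinite. We prove that this is unavoidable, that the threshold must depend on the problem, and that at the root-$n$ rate the $t$ distribution cannot be replaced by the normal. The construction is theoretical, and is not proposed as a practical algorithm.

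*Key words and phrases:* Bernoulli factory, exact confidence regions, Markov chain Monte Carlo, ratios of normalizing constants, standard errors.

## 1 Introduction

Bayes factors, likelihood ratios in latent variable models and free energy differences all lead to the following problem. For $l=1,\dots,k$, let $\pi_l=\nu_l/m_l$ be a density with respect to a measure $\mu$, where $\nu_l$ can be evaluated and $m_l$ is unknown. Independent Markov chains with invariant densities $\pi_1,\dots,\pi_k$ are available. We want an estimate of
$$d=(m_2/m_1,\dots,m_k/m_1),$$
together with a statement of its accuracy.

The standard estimate is due to Vardi (1985) for iid samples and to Geyer (1994) for Markov chains. Doss and Tan (2014) introduced a weighted version $\hat d$. Their Theorem 1 states that $\hat d$ is strongly consistent, and that it is asymptotically normal under geometric ergodicity. Given a minorization condition, it also states that regeneration yields a strongly consistent estimate of the asymptotic covariance matrix $W$.

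Roy, Tan and Flegal (2018) weakened the assumptions to polynomial ergodicity of order greater than one, using batch means in place of regeneration. Roy and Evangelou (2019) treated spectral variance estimates, and Li et al. (2023) allowed dependence between the chains. All of these results are limit theorems. For $k=2$, Micaletto (2026) proved a Berry–Esseen bound of the sharp order $n^{-1/2}$ for the error standardized by its true asymptotic variance, with an extension to draws from a reversible chain. For general dependent data, block bootstraps reduce the approximation error to a smaller power of $n$ (Götze and Künsch, 1996; Bertail and Clémençon, 2006). For sub-Gaussian means, Ramdas and Martinez-Taboada (2026) give conservative finite-sample intervals with asymptotically Gaussian width.

Here we make the approximation error zero. Under the mixing assumption of Roy et al. (2018), we construct $\tilde d$ and $\widetilde W$ that are strongly consistent for $d$ and $W$, such that for all sufficiently large $n$
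$$n^{1/2}\,\widetilde W^{-1/2}(\tilde d-d)\sim t_r\quad\text{exactly.}$$
Here $n$ is a nominal number of steps, and the degrees of freedom $r=r_n\to\infty$ are chosen by the user. So the usual $t$ intervals and $F$ ellipsoids have exactly their nominal coverage, and $\tilde d$ has the same limit law as $\hat d$. No minorization condition is needed. The price is that the chains must be restartable, that the estimate is randomized, and that with a small probability the procedure runs beyond $n$ steps.

Random sample sizes have produced exact error distributions before. Examples are Stein (1945) for normal data, Huber (2017) for a Bernoulli mean, and Huber and Schott (2014) for normalizing constants when exact draws from a nested family are available. We know of no such result for Markov chain output that keeps the asymptotic variance of the standard estimate.

Several of our tools are borrowed.

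- The eigenvector representation of $d$ is from Thiede et al. (2016).
- Changing a noise distribution by sampling from the positive part of a signed kernel is the method of Lou, Bresler and Pananjady (2024), who work with known location families.
- The final correction adapts the Bernoulli factory of Keane and O'Brien (1994). Related devices are used for exact stationary simulation by Asmussen, Glynn and Thorisson (1992).
- The lower bounds use a rare perturbation in the manner of Bahadur and Savage (1956).

Section 2 describes the procedure and states the main theorem. Section 3 shows that its restrictions are necessary. Section 4 specializes to geometric and polynomial ergodicity. Proofs are in the Appendix.

## 2 An Estimate with an Exact $t$ Distribution

Like Doss and Tan, we assume that the $\pi_l$ are mutually absolutely continuous. After changing $\mu$ and the $\nu_l$ on a set that no $\pi_l$ charges, we may take every $\nu_l$ to be strictly positive. Fix a probability vector $a$ with positive entries, and nominal lengths $n_l$ with $\sum_l n_l=n$ and $n_l/n\to\lambda_l>0$. Put $q=k-1$.

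Chain $l$ has kernel $K_l$ and a fixed initial distribution. A *run* is an independent realization of the chain from that distribution. In regenerative simulation each regeneration begins a new run. In general, one simply starts the sampler again.

We write $t_r$ for the law of $\mathcal N(0,I_q)/\sqrt\omega$, where $\omega\sim\chi^2_r/r$ is independent of the numerator. The $\mathcal N(0,V)$ density is $\varphi_V$. The product $z\cdot y=\sum z_iy_i$ is bilinear, and $k\times k$ matrices are treated as vectors when convenient.

### 2.1 The Ratios as a Function of a Stochastic Matrix

For $\zeta\in\mathbb R^k$ let
$$p_s(x,\zeta)=\frac{\nu_s(x)e^{\zeta_s}}{\sum_j\nu_j(x)e^{\zeta_j}},\qquad F_{ls}(\zeta)=E_{\pi_l}\,p_s(X,\zeta).$$
The matrix $F(\zeta)$ is stochastic with positive entries. Let $f_0>0$ be a lower bound for the entries of $F(0)$.

Since $m_le^{\zeta_l}F_{ls}(\zeta)$ is symmetric in $(l,s)$, the vector $(m_le^{\zeta_l})_l$ is stationary for $F(\zeta)$. Let $\Delta_l(F)$ be the determinant of $I-F$ with row and column $l$ deleted. For a positive stochastic matrix these minors are positive and proportional to the stationary distribution. Hence, for every $\zeta$,
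$$d=G(F(\zeta),\zeta),\qquad\text{where}\quad G(F,\zeta)=\Big(e^{\zeta_1-\zeta_l}\,\frac{\Delta_l(F)}{\Delta_1(F)}\Big)_{l=2,\dots,k}.\tag{2.1}$$

Define $\zeta^*_l=\log(a_l\sum_sm_s/m_l)$ and the symmetric matrix $B=\operatorname{diag}(a)(I-F(\zeta^*))$. Let $D$ be the $k\times q$ matrix with columns $d_l(e_1-e_l)$, $l=2,\dots,k$, where $d_l=m_l/m_1$. Let $\Sigma_l$ be the sum over all lags of the stationary autocovariance matrices of $(p_s(X,\zeta^*))_s$ along chain $l$. With $\dagger$ denoting the Moore–Penrose inverse, put
$$W=D^\top B^\dagger\Big(\sum_l\frac{a_l^2}{\lambda_l}\Sigma_l\Big)B^\dagger D.\tag{2.2}$$
This is the Doss–Tan asymptotic covariance matrix, normalized by the number of steps as in Roy et al. (2018, Theorem 1).

### 2.2 Stage 1: A Nearly Exact Estimate

The procedure has four tuning sequences: $\eta$, $b$, $\varepsilon$ and the integer $r$. They are specified in Section 2.4, and $n$ is taken large enough for the quantities below to be defined. Put
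$$R=\eta^5n/b^2,\quad g=\lceil\eta b\rceil,\quad J_*=\lfloor n/b\rfloor,\quad J_0=\lfloor\eta J_*\rfloor,\quad J=J_*-3J_0.$$
Make $J_*$ runs of chain $l$, each of length $\lfloor n_l/J_*\rfloor$, and discard the first $g$ states of each. Let $Y_j(\zeta)$ be the matrix whose $(l,s)$ entry is the average of $p_s(\cdot,\zeta)$ over the retained part of run $j$ of chain $l$. Split the indices $j$ into groups $I_1,I_2,I_3$ of size $J_0$ and a group $I_4$ of size $J$.

**Step 1.** Let $\tilde m$ be the stationary distribution of the average of $Y_j(0)$ over $I_1$. Put $\tilde\zeta_l=\log(a_l/\tilde m_l)$. From now on write $Y_j=Y_j(\tilde\zeta)$ and $G=G(\cdot,\tilde\zeta)$.

**Step 2.** Let $\tilde F$ be the average of $Y_j$ over $I_2$, let $d^\circ=G(\tilde F)$, and let $L$ be the derivative of $G$ at $\tilde F$. Put
$$U_j=Y_j-\tilde F,\qquad \xi_j=n^{1/2}LU_j/J.$$
Let $\mathcal V$ be the finite set of symmetric $q\times q$ matrices with entries in $\eta^2\mathbb Z$ and eigenvalues in $[\eta/2,1/\eta]$. Obtain $V$ by rounding the entries of
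$$\eta I+(J/J_0)\sum_{j\in I_2}\xi_j\xi_j^\top$$
to the nearest multiples of $\eta^2$. If the result is not in $\mathcal V$, replace it by a fixed member of $\mathcal V$.

**Step 3.** For $z\in\mathbb C^q$, expand in powers of $w\in\mathbb C^{k\times k}$:
$$H_z(w)=\frac{\exp\{n^{1/2}z\cdot(G(\tilde F+w)-d^\circ)\}}{(1+n^{1/2}z\cdot Lw/J)^{J}}=\sum_\alpha c_\alpha(z)w^\alpha .$$
Each $c_\alpha$ is a real polynomial of degree at most $|\alpha|$, and $c_0=1$. Let $\hat U_\alpha$ be $\alpha!\,(J_0-|\alpha|)!/J_0!$ times the coefficient of $w^\alpha$ in $\prod_{j\in I_3}(1+w\cdot U_j)$. Define
$$\hat H(z)=\sum_{|\alpha|\le R/4}c_\alpha(z)\hat U_\alpha,\qquad \psi_0(z)=e^{z\cdot Vz/2}\prod_{j\in I_4}(1+z\cdot\xi_j),\qquad\psi=\hat H\psi_0.$$
We have $\psi(z)=\mathcal P(z)e^{z\cdot Vz/2}$ for a real polynomial $\mathcal P$ with $\mathcal P(0)=1$. So $\kappa=\mathcal P(-\nabla)\varphi_V$ is a real function with $\int e^{z\cdot y}\kappa(y)\,dy=\psi(z)$ and $\int\kappa=1$. Draw $Z$ from the density proportional to the positive part $\kappa_+$, and put $d^*=d^\circ+n^{-1/2}Z$.

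The purpose of this step is to make $\psi$ a nearly unbiased estimate of a Gaussian moment generating function.

**Step 4.** Draw $\omega\sim\chi_r^2/r$. If $\omega\le1+\eta$, draw
$$y\sim\mathcal N(d^*,\,C_\omega V/n),\qquad C_\omega=(1+2\eta)/\omega-1.$$
Accept the pair $(V,y)$ if $\omega\le1+\eta$, $|y|\le n$, and an independent coin with success probability $1-3\varepsilon$ succeeds. Otherwise go to Stage 2.

### 2.3 Stage 2: Supplying the Missing Mass

The pairs accepted in Stage 1 have the following subprobability density on $\mathcal V\times\mathbb R^q$:
$$f_1(v,y)=(1-3\varepsilon)\,1\{|y|\le n\}\,E\big[1\{V=v,\ \omega\le1+\eta\}\,\varphi_{C_\omega v/n}(y-d^*)\big].\tag{2.3}$$
Let $\tau_v$ be the density of $\{(1+2\eta)v/n\}^{1/2}T$, where $T\sim t_r$. The density that we want is
$$f(v,y)=\big\{(1-e^{-r})P(V=v)+e^{-r}/|\mathcal V|\big\}\,\tau_v(y-d).\tag{2.4}$$

We shall prove that $f>f_1$ everywhere once $n$ is large. Stage 2 samples from the normalized difference by rejection. It repeatedly draws $v$ uniformly from $\mathcal V$ and $y$ from $\tau_v$, and accepts with probability
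$$A(v,y)=\frac{f(v,y)-f_1(v,y)}{2\Upsilon\,\tau_v(y)},\qquad \Upsilon=\exp\{n(2rn/\eta)^{1/2}\}.\tag{2.5}$$
The number $A(v,y)$ is unknown. Nevertheless, a coin with this success probability can be produced from finitely many new runs, by the lemma in the Appendix.

Whichever stage produces the accepted pair $(v,y)$, we report
$$\tilde d=y,\qquad\widetilde W=(1+2\eta)v.$$

### 2.4 The Main Theorem

We use two conditions, in which $\|\cdot\|$ is total variation distance.

**A1** There is a nonincreasing summable function $\beta$ with values in $(0,1]$ such that, for all $l$ and $t\ge1$,
$$\|\operatorname{Law}(X^{(l)}_{t+1})-\pi_l\|\le\beta(t),\qquad\int\|K_l^t(x,\cdot)-\pi_l\|\,\pi_l(dx)\le\beta(t).$$

**A2** The tuning sequences satisfy $\eta\to0$, $\varepsilon\to0$, $\varepsilon\ge e^{-r}$, $b\ge n^{1/3}$, and
$$\log n=o(\eta^2r),\qquad r\log n=o(R),\qquad (rn/\eta)^{1/2}\beta(g)=o(\varepsilon).$$

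Section 4 gives one choice of the sequences that satisfies A2 for all geometrically ergodic chains and all polynomially ergodic chains of order greater than one.

**Theorem 1** *Assume A1 and A2.*

1. *The procedure stops almost surely. It enters Stage 2 with probability at most $3\varepsilon+Ce^{-\eta^2r/8}$, which tends to $0$. If it does not enter Stage 2, it uses at most $n_l$ steps of chain $l$.*

2. *There is $n_0$ such that for every $n\ge n_0$, the vector $n^{1/2}\widetilde W^{-1/2}(\tilde d-d)$ has exactly the $t_r$ distribution and is independent of $\widetilde W$.*

3. *As $n\to\infty$, $\tilde d\to d$ and $\widetilde W\to W$ almost surely, and $n^{1/2}(\tilde d-d)\xrightarrow{d}\mathcal N(0,W)$, with $W$ given by (2.2).*

*The constants $C$ and $n_0$ depend on the densities and the chains only through $\beta$ and $f_0$.*

Thus for $n\ge n_0$, every studentized linear combination of the ratios has the univariate $t$ distribution with $r$ degrees of freedom. Also $n(\tilde d-d)^\top\widetilde W^{-1}(\tilde d-d)/q$ has the $F_{q,r}$ distribution.

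## 3 Necessity of the Restrictions

A *problem* consists of $\mu$, the $\nu_l$ and the chains. A *procedure* runs and restarts the chains adaptively. It sees the visited states and the values of $\nu_1,\dots,\nu_k$ at those states, and it may use independent random numbers. It stops after $N<\infty$ steps and reports a vector $d'=(d'_2,\dots,d'_k)$ and a positive definite matrix $W'$. We call it *exact* at a problem if $n^{1/2}W'^{-1/2}(d'-d)$ is $t_r$ and independent of $W'$. The value $r=\infty$ is allowed and means the normal distribution.

Fix any problem $P_0$ in which the chains are iid sequences, and denote its ratio $m_2/m_1$ by $d_2^0$. Let $f_0$ be half the smallest entry of its matrix $F(0)$. For a nonincreasing $\beta$ with values in $(0,1]$, not necessarily summable, let $\mathcal C(\beta)$ be the class of problems that satisfy the inequalities in A1 and whose $F(0)$ has all entries at least $f_0$.

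**Theorem 2**

1. *For given $n$ and $r$, no procedure is exact at all problems with uniformly ergodic chains.*

2. *Consider a sequence of procedures for which $N/n$ and $W'$ are bounded in probability under $P_0$. There is a problem $P_1$ with uniformly ergodic chains such that, for all large $n$, exactness with $r=\infty$ fails at $P_0$ or at $P_1$.*

3. *If a procedure is exact throughout $\mathcal C(\beta)$, then $E_0N=\infty$. Suppose also that $P_0(W'_{11}\le w_0)\ge1/2$, and put $C_0=80\max(1,w_0^{1/2}/d_2^0)$. Then for every integer $M$ with $C_0(n/r)^{1/2}\le M\le n^{1/2}$,*
$$P_0(N>n)\ge\tfrac14\min\{1,\,n\beta(M)/M\}\,\exp(-C_0^2n/M^2).\tag{3.1}$$

**Remarks**

1. By Part 1, the threshold $n_0$ must depend on the problem. By Part 2, the $t$ distribution cannot be replaced by the normal. By Part 3, the run length must be random, and it must have infinite mean at iid problems.

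2. If the budget of $n$ steps is strict, one can abandon Stage 2 and report an arbitrary value. For $n\ge n_0$, the coverage error of every region based on the $t_r$ pivot is then at most the probability in Part 1 of Theorem 1.

3. Theorem 1 does not reduce $W$. Its consistency statement uses A1 and A2, whereas consistency of $\hat d$ needs no rate of convergence. We have not tried to make $n_0$ or the arithmetic cost small, and both are very large.

## 4 Illustrations

In this section $\eta=1/\log n$.

### 4.1 Geometrically Ergodic Chains

A geometrically ergodic chain satisfies $\|K^t(x,\cdot)-\pi\|\le h(x)\varrho^t$ for $\pi$-almost every $x$, for some $\varrho<1$ and some $\pi$-integrable $h$ (Nummelin and Tuominen, 1982). So A1 holds with $\beta(t)=\min(1,C\varrho^t)$ if each chain starts at a fixed point from which it converges geometrically. It also holds if each chain starts from the regeneration distribution used by Doss and Tan, because that distribution is bounded by a multiple of $\pi_l$.

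Take
$$b=n^{1/3},\qquad r=\lfloor n^{1/3}/(\log n)^7\rfloor,\qquad\varepsilon=e^{-\eta^2r}.$$
Then A2 holds whatever $C$ and $\varrho$ are, and for large $n$
$$P(N>n)\le\exp\{-cn^{1/3}/(\log n)^9\}.$$
With this $r$, take $M=\lceil C_0(n/r)^{1/2}\rceil$ in (3.1). Every sequence of procedures that is exact on $\mathcal C(\beta)$, with $W'$ bounded in probability under $P_0$, then has
$$P_0(N>n)\ge\exp\{-C'n^{1/3}(\log n)^{7/2}\}.$$
So for these degrees of freedom the exponent $1/3$ is optimal.

### 4.2 Polynomially Ergodic Chains

Roy et al. (2018) assume that $\|K_l^t(x,\cdot)-\pi_l\|\le h_l(x)t^{-\gamma}$, with $\gamma>1$ and $h_l$ finite and $\pi_l$-integrable. For fixed starting points this gives A1 with $\beta(t)=\min(1,Ct^{-\gamma})$.

Take $b=n^{1/2}/(\log n)^6$ and $r=\lceil(\log n)^4\rceil$. With $\varepsilon=1/\log n$, A2 holds for all $\gamma>1$ simultaneously, and therefore also for geometrically ergodic chains. If $\gamma$ is known, we may instead take $\varepsilon=n^{(1-\gamma)/2}(\log n)^{3+7\gamma}$, and then $P(N>n)=O(\varepsilon)$.

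Conversely, consider procedures that are exact on $\mathcal C(\beta)$, with $r\to\infty$ and $W'$ bounded in probability under $P_0$. Taking $M=\lfloor n^{1/2}\rfloor$ in (3.1) gives
$$P_0(N>n)\ge c\min\{1,n^{(1-\gamma)/2}\}.$$
So the power of $n$ is optimal, and for $\gamma\le1$ the probability cannot tend to $0$.

## Appendix: Proofs of Theorems 1 and 2

In the proof of Theorem 1, the positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on $k,a,\lambda,\beta,f_0$. The meaning of "$n$ large" may also depend on the sequences $n_l,\eta,b,r,\varepsilon$. For large $n$, A2 gives
$$b\le n^{1/2},\quad\eta\ge n^{-1/15},\quad r\le R\le n^{1/3},\quad R/4\le J_0,\quad|\mathcal V|\le n^C,\quad\beta(g)=o(n^{-1/2}).$$
Since $\log n=o(R)$, fixed powers of $n$ can be absorbed into $e^{-cR}$.

### Proof of Approximate Normality of $d^*$

**Proposition** *For large $n$ there are an event $\mathcal E$ and a vector $\bar d$, both determined by the runs in $I_1\cup I_2$, with the following properties. First, $P(\mathcal E^c)\le e^{-cR}$. Second, on $\mathcal E$ we have $|\bar d-d|\le C\beta(g)$, and the conditional law of $d^*$ given these runs is within $e^{-cR}$ of $\mathcal N(\bar d,V/n)$ in total variation. Third, for a fixed problem, $V\to W$ uniformly on $\mathcal E$.*

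The proof has six parts. Parts 1 and 2 treat the empirical moments and the limit of $V$. Part 3 shows that $\hat H$ is close to $1$ and nearly unbiased. Parts 4 and 5 show that $\kappa$ is nearly nonnegative and that its mean is nearly Gaussian. Part 6 combines these facts.

**1. Empirical moments.** By A1, the stationary lag-$t$ covariance of two bounded functions is at most $2\beta(t)$ times the product of their sup norms. The retained part of a run is within $\beta(g)=o(1/b)$ of a stationary segment in total variation. Hence, uniformly in $\zeta$,
$$\bar F(\zeta):=EY_1(\zeta)=F(\zeta)+O(\beta(g)),$$
and the entries of $Y_1(\zeta)$ have variance at most $C/b$.

Consider an average of at least $J_0$ iid variables that are bounded by $1$ and have variance at most $C/b$. By Bernstein's inequality, it differs from its mean by more than $\eta^2/b$ with probability at most
$$2\exp(-cJ_0\eta^4/b)\le2e^{-cR}.$$
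Apply this to the entries of $Y_j(0)$ over $I_1$. Next condition on $I_1$, write $\bar F=\bar F(\tilde\zeta)$, and let $\Gamma$ be the covariance matrix of $Y_j$. Apply the same bound to the entries of $Y_j-\bar F$ and to their pairwise products, over each of $I_2,I_3,I_4$.

Let $\mathcal E$ be the event that no such deviation occurs for $I_1$ or $I_2$, and let $\mathcal E'$ be the corresponding event for $I_3$ and $I_4$. From now on we work on $\mathcal E$. The symbols $P'$, $E'$ and $\|\cdot\|_2$ denote probability, expectation and $L^2$ norm conditional on the runs in $I_1\cup I_2$. We have $P(\mathcal E^c)\le e^{-cR}$ and $P'(\mathcal E'^c)\le e^{-cR}$.

The entries of $F(0)$ are at least $f_0$, so $\tilde\zeta=\zeta^*+o(1)$ is bounded. Hence the entries of $F(\tilde\zeta)$ are at least $c$. By compactness, $\Delta_1$ is bounded below on such stochastic matrices. So $G$ is analytic and bounded on a complex neighborhood of $F(\tilde\zeta)$ of fixed radius. Therefore $L=O(1)$, and by (2.1), $\bar d:=G(\bar F)=d+O(\beta(g))$.

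Put $u=\bar F-\tilde F$. For $j\in I_3\cup I_4$,
$$E'U_j=u=O(\eta^2/b),\qquad E'U_jU_j^\top=\Gamma+O(\eta^2/b).\tag{A.1}$$
The averages of $U_j$ and $U_jU_j^\top$ over $I_2$ obey the same estimates. On $\mathcal E'$, so do the averages over $I_3$ and over $I_4$. Put $Q_0=(n/J)L\Gamma L^\top=O(1)$ and $Q=\sum_{j\in I_4}\xi_j\xi_j^\top$. Then
$$V=Q_0+\eta I+O(\eta^2),\qquad E'Q=Q_0+O(\eta^2),\qquad Q=Q_0+O(\eta^2)\ \text{ on }\mathcal E'.\tag{A.2}$$
In particular, the replacement in Step 2 does not occur.

**2. The limit of $V$.** Let $L_*$ be the derivative of $G(\cdot,\zeta^*)$ at $F(\zeta^*)$, whose stationary distribution is $a$. Perturb $F(\zeta^*)$ in a direction $w$ with zero row sums, and let $x_l$ be the resulting derivative of $\log\Delta_l$. Differentiating the stationarity equation gives $Bx=w^\top a$. The null space of $B$ is spanned by $1_k$, and $D^\top1_k=0$. Hence
$$L_*w=\big(d_l(x_l-x_1)\big)_{l\ge2}=-D^\top B^\dagger w^\top a.$$

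The rows of $Y_j-\bar F$ are independent and each sums to zero. Let $b_l$ be the retained length of a run of chain $l$. Then $b_l$ times the covariance matrix of row $l$ tends to $\Sigma_l$. This follows by dominated convergence from $\tilde\zeta\to\zeta^*$, the covariance bound in Part 1, and $b\beta(g)\to0$. Since $L\to L_*$ and $n/(Jb_l)\to1/\lambda_l$, we obtain $Q_0\to W$. By (A.2), $V\to W$. All these limits are uniform on $\mathcal E$.

**3. The factor $\hat H$.** Let $\Pi(w)=\prod_{j\in I_3}(1+w\cdot U_j)$. Since $E'\Pi(w)=(1+w\cdot u)^{J_0}$, we have $E'\hat U_\alpha=u^\alpha$.

Put $\delta=C_1\eta^2/b$, so that $4J_0\delta^2/R\ge2C_1^2/b$. By (A.1), we can choose the constant $C_1$ so that
$$|u|_1\le\delta,\qquad E'|U_j|_1^2\le4J_0\delta^2/R,$$
and so that, on $\mathcal E'$, the same bounds hold with averages over $I_3$ in place of expectations.

Let $1\le|\alpha|=i\le R/4$, and let every coordinate of $w$ have modulus $i/(J_0\delta)$. The inequality $|1+x|^2\le\exp(2\operatorname{Re}x+|x|^2)$ gives
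$$|\Pi(w)|\le\exp(i+2i^2/R)\le e^{3i/2}\quad\text{on }\mathcal E'.$$
By independence, the same bound holds for $\|\Pi(w)\|_2$. Now use Cauchy's formula and the inequality $\alpha!(J_0-i)!/J_0!\le\binom{J_0}{i}^{-1}\le(i/J_0)^i$. They give
$$|\hat U_\alpha|\le(5\delta)^{|\alpha|}\ \text{ on }\mathcal E',\qquad\|\hat U_\alpha\|_2\le(5\delta)^{|\alpha|}.\tag{A.3}$$
(Bounds of this type for elementary symmetric polynomials appear in Gopalan and Yehudayoff, 2020.)

Put $\Lambda=\eta^2n^{1/2}/b$, so that $\eta\Lambda^2=R$. The linear terms in $w$ cancel in $\log H_z(w)$. So for $|z|_\infty\le\Lambda$ and $|w|_\infty\le10\delta$,
$$|\log H_z(w)|\le Cn^{1/2}\Lambda\delta^2+Cn\Lambda^2\delta^2/J\le C\eta^6n/b^3\le C\eta^6.$$
By Cauchy's inequalities, $|c_\alpha(z)|\le C\eta^6(10\delta)^{-|\alpha|}$ for $\alpha\ne0$ and $|z|_\infty\le\Lambda$. Summing over $|\alpha|>R/4$ gives
$$|E'\hat H(z)-H_z(u)|\le C2^{-R/4}\qquad(|z|_\infty\le\Lambda).\tag{A.4}$$

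Let $\Theta(z)=\max(1,|z|_\infty/\Lambda)^{R/4}$. By the maximum principle, a polynomial of degree at most $R/4$ is bounded at $z$ by $\Theta(z)$ times its supremum over $|z|_\infty\le\Lambda$. Together with (A.3), this gives, for all $z$,
$$|\hat H(z)-1|\le C\eta^6\Theta(z)\ \text{ on }\mathcal E',\qquad\|\hat H(z)-1\|_2\le C\eta^6\Theta(z).\tag{A.5}$$
Finally, $\log\max(1,\frac12+s)\le s^2/2$ for $s\ge0$. So for real $x$ and $t$ with $|x|\le\Lambda/2$,
$$\Theta(x+\mathrm it)\le e^{\eta|t|^2/8}.\tag{A.6}$$

**4. The negative part of $\kappa$.** Assume that $\mathcal E'$ holds, and put $S=\sum_{j\in I_4}\xi_j$. Since $|\xi_j|\le Cbn^{-1/2}$, we have $|z\cdot\xi_j|\le C\eta^2$ for $|z|_\infty\le\Lambda$. On this polydisc $h=\log\psi_0$ is analytic, with $h(0)=0$ and $\nabla h(0)=S$. By (A.2),
$$\nabla^2h(z)=V-\sum_{j\in I_4}\frac{\xi_j\xi_j^\top}{(1+z\cdot\xi_j)^2}=\eta I+O(\eta^2).\tag{A.7}$$

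Let $x$ be real with $|x|\le\Lambda/2$. For every real $t$,
$$|1+(x+\mathrm it)\cdot\xi_j|\le(1+x\cdot\xi_j)\exp\Big\{\frac{(t\cdot\xi_j)^2}{2(1+x\cdot\xi_j)^2}\Big\}.$$
Hence $|\psi_0(x+\mathrm it)|\le e^{h(x)-t\cdot\nabla^2h(x)t/2}\le e^{h(x)-\eta|t|^2/4}$. With (A.5) and (A.6), this gives
$$|\psi(x+\mathrm it)|\le2e^{h(x)}e^{-\eta|t|^2/8}.\tag{A.8}$$
Fourier inversion of $e^{x\cdot y}\kappa(y)$ gives
$$\kappa(y)=(2\pi)^{-q}e^{-x\cdot y}\int\psi(x+\mathrm it)e^{-\mathrm it\cdot y}\,dt.\tag{A.9}$$

Suppose first that $|y-S|\le\eta\Lambda/8$. By (A.7), the function $h(x)-x\cdot y$ is positive on the sphere $|x|=\Lambda/2$, and it vanishes at $0$. So it has an interior minimum, at which $\nabla h(x)=y$. Use this $x$ in (A.9), and substitute $t=\eta^{-1/2}s$. For $|s|\le R^{1/2}/2$, the integrand divided by $e^{h(x)}$ equals
$$(1+O(\eta^6))\exp\{-|s|^2/2+O(\eta|s|^2)\}.$$
For all $s$ it is at most $2e^{-|s|^2/8}$ in modulus, by (A.8). Its integral is therefore $(2\pi)^{q/2}+o(1)$, uniformly in $y$. Since $\kappa$ is real, $\kappa(y)>0$.

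Suppose next that $|y-S|>\eta\Lambda/8$, and take $x=\Lambda(y-S)/(16|y-S|)$. By (A.7),
$$h(x)-x\cdot y\le-x\cdot(y-S)+\eta|x|^2\le-\Lambda|y-S|/32.$$
By (A.8) and (A.9), $|\kappa(y)|\le C\eta^{-q/2}e^{-\Lambda|y-S|/32}$. Integrating over this region gives $\int\kappa_-\le Ce^{-R/512}$.

Since $\int\kappa=1$, the density $\tilde\kappa=\kappa_+/\int\kappa_+$ of $Z$ satisfies
$$\int|\tilde\kappa-\kappa|\le2\int\kappa_-\le e^{-cR}\quad\text{on }\mathcal E'.\tag{A.10}$$

**5. The mean of $\kappa$.** For real $t$, (A.2) gives
$$\|\psi_0(\mathrm it)\|_2^2=\big(1+E'(t\cdot\xi_j)^2\big)^Je^{-t\cdot Vt}\le e^{-\eta|t|^2/2}.$$
The factors $\hat H$ and $\psi_0$ are independent under $P'$. So by (A.5) and (A.6),
$$\|\psi(\mathrm it)\|_2\le2e^{-\eta|t|^2/8}.\tag{A.11}$$
Put $\vartheta=n^{1/2}(\bar d-d^\circ)$. By the definition of $H_z$,
$$H_{\mathrm it}(u)\,E'\psi_0(\mathrm it)=e^{\mathrm it\cdot\vartheta-t\cdot Vt/2}.$$
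Take expectations in (A.9) with $x=0$. Use (A.4) for $|t|\le\Lambda$ and (A.11) for $|t|>\Lambda$. This gives
$$\sup_y|E'\kappa(y)-\varphi_V(y-\vartheta)|\le C\eta^{-q/2}(2^{-R/4}+e^{-R/16}).\tag{A.12}$$
By (A.11) and the Cauchy–Schwarz inequality, we also have
$$\sup_yE'[|\kappa(y)|;\mathcal E'^c]\le C\eta^{-q/2}P'(\mathcal E'^c)^{1/2}.\tag{A.13}$$

**6. Conclusion.** The conditional density of $Z$ is $E'\tilde\kappa$, which is at least $E'[\tilde\kappa;\mathcal E']$. Its total variation distance from $\mathcal N(\vartheta,V)$ is therefore at most
$$\int_{|y-\vartheta|>R^{1/2}}\varphi_V(y-\vartheta)\,dy+\int_{|y-\vartheta|\le R^{1/2}}\big|\varphi_V(y-\vartheta)-E'[\tilde\kappa(y);\mathcal E']\big|\,dy.$$
The first term is at most $Ce^{-cR}$, because $V=O(1)$. The second is at most $e^{-cR}$, by (A.10), (A.12) and (A.13). Since $d^*=d^\circ+n^{-1/2}Z$, the proposition follows. $\square$

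### Proof of Exactness

We show that $f$ dominates $f_1$ with a known margin, construct the coin for Stage 2, and identify the law of the output.

**1. Domination.** For $r\ge q$, the gradient of the log density of $t_r$ has norm at most $(r+q)/(2r^{1/2})\le r^{1/2}$. Hence
$$\log\tau_v\ \text{ is Lipschitz with constant }(2rn/\eta)^{1/2}\qquad(v\in\mathcal V).\tag{A.14}$$
By A2 and the proposition, $\tau_v(y-\bar d)\le e^\varepsilon\tau_v(y-d)$ on $\mathcal E$ for all $v$ and $y$, once $n$ is large.

When $\omega\le1+\eta$ we have $C_\omega\ge\eta/2$. So the variable inside the expectation in (2.3) is bounded by $n^q$. In that expectation, discard $\mathcal E^c$ and replace the conditional law of $d^*$ by $\mathcal N(\bar d,V/n)$. By the proposition, this changes the value by at most $2n^qe^{-cR}$.

The resulting convolution is the $\mathcal N(\bar d,(1+2\eta)v/(n\omega))$ density. Its average over all $\omega$ is $\tau_v(y-\bar d)$. Since $(1-3\varepsilon)e^\varepsilon\le1-\varepsilon\le1-e^{-r}$, we obtain
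$$f_1(v,y)\le(1-e^{-r})P(V=v)\,\tau_v(y-d)+2n^qe^{-cR}\,1\{|y|\le n\}.$$

For large $n$ we have $|d|\le n$. The formula for the $t$ density then gives $\tau_v(y-d)\ge e^{-Cr\log n}$ for $|y|\le n$. Since $r\log n=o(R)$, the last term in the display is at most $e^{-r}\tau_v(y-d)/(2|\mathcal V|)$. Thus, for all $(v,y)$,
$$\frac{e^{-r}}{2|\mathcal V|}\,\tau_v(y-d)\le f(v,y)-f_1(v,y)\le\tau_v(y-d).$$
By (A.14), the ratio $\tau_v(y-d)/\tau_v(y)$ lies between $1/\Upsilon$ and $\Upsilon$. Therefore
$$\delta_0\le A(v,y)\le\tfrac12,\qquad\text{where}\quad\delta_0=\frac{e^{-r}}{4|\mathcal V|\Upsilon^2}\ \text{ is known.}\tag{A.15}$$

**2. The coin.** The following lemma is a version of the argument of Keane and O'Brien (1994).

**Lemma** *Let $\delta_0\in(0,1/2)$ be known. Suppose that for each $h>0$ we are given a statistic $\hat A^{(h)}$ computed from finitely many steps of new runs. From these statistics one can construct a coin that uses finitely many steps and always succeeds with probability at least $\delta_0/2$. If $A\in[\delta_0,1-\delta_0]$ and $E|\hat A^{(h)}-A|\le h$ for all $h$, its success probability is exactly $A$.*

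*Proof.* Put $\delta_j=2^{-j}\delta_0$ and $\hat A_0^{(h)}=\hat A^{(h)}$. Recursively, let $\mathsf B_j$ be $\hat A_j^{(\delta_j/2)}$ truncated to $[\delta_j,1-\delta_j]$. Let $\hat A_{j+1}^{(h)}$ be $2\hat A_j^{(h/4)}$ minus the average of $\lceil h^{-2}\rceil$ independent copies of $\mathsf B_j$. The coin chooses $j\ge0$ with probability $2^{-j-1}$, computes $\mathsf B_j$, and succeeds with probability $\mathsf B_j$. The first assertion is clear.

For the second, put $A_0=A$ and $A_{j+1}=2A_j-E\mathsf B_j$. We claim that $A_j\in[\delta_j,1-\delta_j]$ and $E|\hat A_j^{(h)}-A_j|\le h$ for all $h$. Suppose this holds for $j$. Then $|E\mathsf B_j-A_j|\le\delta_j/2$, so $A_{j+1}\in[\delta_{j+1},1-\delta_{j+1}]$. The mean absolute error of $\hat A^{(h)}_{j+1}$ is at most $h/2+h/2$. This proves the claim by induction. Iterating $A_j=(E\mathsf B_j+A_{j+1})/2$ gives $A=\sum_j2^{-j-1}E\mathsf B_j$. $\square$

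To apply the lemma, fix $(v,y)$. By (2.4) and (2.5), $A(v,y)$ is a known function of the three quantities $P(V=v)$, $f_1(v,y)$ and $d$. This function has a known Lipschitz constant on $[0,1]\times[0,n^q]\times\{|d|\le n\}$. The first two quantities are expectations of observable variables bounded by $n^q$. So $j$ independent repetitions of Stage 1 estimate them with mean absolute error at most $n^qj^{-1/2}$.

To estimate $d$, run each chain for $j$ steps, and let $\hat F$ be the matrix of averages of the functions $p_s(\cdot,0)$. Let $\check d_j$ be the projection of $G(\hat F,0)$ onto the ball of radius $n$. For a function $\phi$ with $|\phi|\le1$ and stationary mean zero, and for $i<i'$, A1 gives
$$|E\phi(X_i)\phi(X_{i'})|\le2\beta(i'-i)+\beta(i-1),$$
where $\beta(0)=1$. Hence $E|\hat F-F(0)|^2\le C/j$. Since $G(\cdot,0)$ is Lipschitz near $F(0)$, Chebyshev's inequality gives
$$E|\check d_j-d|\le Cj^{-1/2}+Cn/j\le n^2j^{-1/2}\quad\text{for all }j\ge1,$$
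once $n$ is large.

We take $\hat A^{(h)}$ to be the plug-in estimate, with $j$ so large that these bounds give mean absolute error at most $h$. This choice of $j$ involves no unknown quantity. By (A.15) and the lemma, for large $n$ the coin has success probability exactly $A(v,y)$.

**3. The law of the output.** Let $n_0$ be such that all the preceding bounds hold for $n\ge n_0$. It depends on the problem only through $\beta$ and $f_0$. For $n\ge n_0$, Stage 2 returns a draw from the density proportional to $f-f_1$. It is entered with probability $1-\int f_1=\int(f-f_1)$, where the integrals include the sum over $v$. So the accepted pair has density
$$f_1+(f-f_1)=f.$$
By (2.4), this is Part 2 of Theorem 1.

### Proof of the Bound on the Run Length and of Consistency

Each round of Stage 2 is finite and succeeds with probability at least $\delta_0/2$. So the procedure stops almost surely, whether or not $n\ge n_0$.

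Chernoff's bound for the $\chi^2$ distribution gives $P(\omega>1+\eta)\le e^{-\eta^2r/8}$. For $T\sim t_r$ and $x\ge1$, it also gives
$$P(|T|>x)\le P(\chi_q^2>x)+P(\omega<1/x)\le Ce^{-x/4}+(e/x)^{r/2}.\tag{A.16}$$
By the proposition and (A.16) with $x=n/2$, the probability that $\omega\le1+\eta$ and $|y|>n$ in Step 4 is at most $Ce^{-r}$. Adding the probabilities of the three ways of failing Step 4 proves Part 1.

For $n\ge n_0$ we have $\tilde d-d=(\widetilde W/n)^{1/2}T$, with $\widetilde W\le(2/\eta)I$. The bound (A.16) with $x=n^{1/4}$ is summable in $n$. So $\tilde d\to d$ almost surely, by the Borel–Cantelli lemma.

Under the density $f$, the matrix $v$ satisfies $|v-W|\le\sup_{\mathcal E}|V-W|$ except with probability $e^{-r}+e^{-cR}$. This probability is summable and the supremum tends to $0$, so $\widetilde W\to W$ almost surely. Both conclusions hold however the procedures for different $n$ are coupled. Since $r\to\infty$, the central limit theorem follows from Part 2. This proves Part 3. $\square$

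### Proof of Theorem 2

**The perturbed problem.** Superscripts $0$ and $1$ refer to $P_0$ and to the problem $P_1$ defined here. Let $M\ge1$ be an integer and let $0<\theta\le1/(4M)$. Put $\theta_1=2\theta$ and $\theta_l=\theta$ for $l\ge2$. Add new states $1,\dots,M$, each of $\mu$-mass one. Keep $\nu_l$ unchanged on the old states, and put
$$\nu_l(j)=m_l^0\,\theta_l(1-\theta_l)^{-j},\qquad j=1,\dots,M.$$
Then $m_l^1=m_l^0(1-\theta_l)^{-M}$, and so
$$d_2^1=d_2^0\Big(\frac{1-2\theta}{1-\theta}\Big)^M\le d_2^0(1-\theta)^M\le d_2^0(1-\theta M/2).\tag{A.17}$$

Chain $l$ starts from $\pi_l^0$. At each step it jumps to $M$ with probability $\theta_l$. If it does not jump, it moves from $j$ to $j-1$ when $j\ge2$, and it makes a new draw from $\pi_l^0$ when it is at $1$ or at an old state.

After $M$ steps from any state, the chain is at $j$ with probability $\theta_l(1-\theta_l)^{M-j}$, and otherwise it has law $\pi_l^0$. This distribution is exactly $\pi_l^1$. So the chain is uniformly ergodic, and the two distances in A1 vanish for $t\ge M$.

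For $t<M$ and an old starting state, both the law after $t$ steps and $\pi_l^1$ dominate $(1-\theta_l)^M\pi_l^0$. The new states have stationary mass at most $\theta_lM$. So both distances in A1 are at most $4\theta M$. Also, the entries of $F(0)$ are reduced by at most a factor of $2$. Hence $P_1\in\mathcal C(\beta)$ whenever $4\theta M\le\beta(M)$.

Until a jump occurs, the observations are distributed as under $P_0$. So for every event $\mathcal A$ determined by the procedure,
$$P_1(\mathcal A)\ge E_0\big[(1-2\theta)^N;\mathcal A\big].\tag{A.18}$$

Write $\sigma=(W'_{11})^{1/2}$, and let $\Psi$ be the upper tail function of the univariate $t_r$ distribution. At a problem where the procedure is exact, $n^{1/2}(d'_2-d_2)/\sigma$ has tail function $\Psi$ and is independent of $\sigma$.

**Part 1.** Take $\theta=1/(4M)$, so that $d_2^1\le7d_2^0/8$. Suppose the procedure is exact at $P_0$. By (A.18),
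$$\liminf_{M\to\infty}P_1(d_2'>d_2^1)\ge P_0(d'_2>7d_2^0/8)>1/2.$$
Exactness at $P_1$ would make the probability on the left equal to $1/2$.

**Part 2.** Choose $w_0$ so that $P_0(N\le w_0n,\ \sigma^2\le w_0)\ge3/4$ for all large $n$. Take $\theta=1/(4M)$, with a fixed $M>128(w_0/d_2^0)^2$. Let
$$\mathcal A=\{N\le w_0n,\ \sigma^2\le w_0,\ d_2'>d_2^0\}.$$
Exactness at $P_0$ gives $P_0(\mathcal A)\ge1/4$. By (A.18), $P_1(\mathcal A)\ge\frac14e^{-w_0n/M}$.

On $\mathcal A$, the studentized error under $P_1$ is at least $d_2^0(n/w_0)^{1/2}/8$. So exact normality at $P_1$ gives $P_1(\mathcal A)\le\exp\{-n(d_2^0)^2/(128w_0)\}$. The two bounds are incompatible for large $n$.

**Part 3.** Take $\theta=\beta(M)/(4M)$, and put $c_*=\frac12-E_0\Psi(n^{1/2}d_2^0/\sigma)>0$. By concavity of $\frac12-\Psi$ on $[0,\infty)$ and (A.17),
$$P_0(d_2'>d_2^1)\ge\tfrac12+c_*\theta M/2.$$
By (A.18),
$$\tfrac12=P_1(d_2'>d_2^1)\ge P_0(d_2'>d_2^1)-2\theta E_0N.$$
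So $E_0N\ge c_*M/4$ for every $M$, and hence $E_0N=\infty$.

To prove (3.1), increase $w_0$ if necessary so that $w_0\ge(d_2^0)^2$. This does not change $C_0$. Put
$$\theta=\tfrac14\min\{\beta(M)/M,\,1/n\},\qquad h=2n\theta\le\tfrac12,\qquad x=C_0n^{1/2}/M\in[80,r^{1/2}].$$
Write $\rho=P_0(N>n)$ and $\mathsf p_i=P_i(\sigma^2\le w_0)$. By (A.18), $P_1(\mathcal A)\ge(1-h)P_0(\mathcal A)-\rho$ for every $\mathcal A$. Applied to $\{\sigma^2>w_0\}$, this gives $\mathsf p_1\le\mathsf p_0+h+\rho$.

Now take
$$\mathcal A=\{\sigma^2\le w_0,\ n^{1/2}(d_2'-d_2^1)/\sigma>x\}.$$
By exactness, $P_1(\mathcal A)=\mathsf p_1\Psi(x)$. On $\{\sigma^2\le w_0\}$, (A.17) gives $n^{1/2}(d_2^0-d_2^1)/\sigma\ge20h/x$. Hence $P_0(\mathcal A)\ge\mathsf p_0\Psi(x-20h/x)$.

The $t$ density $|\Psi'|$ satisfies
$$\frac{r+x^2}{rx}\,|\Psi'(x)|=\int_x^\infty(1+s^{-2})\,|\Psi'(s)|\,ds\ge\Psi(x),$$
as differentiation shows (for $r=\infty$ the prefactor is $1/x$). Since $x^2\le r$, it follows that $|\Psi'(x)|\ge x\Psi(x)/2$. The density is decreasing on $[0,\infty)$, so $\Psi(x-20h/x)\ge(1+10h)\Psi(x)$. Combining these bounds,
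$$(\mathsf p_0+h+\rho)\Psi(x)\ge(1-h)(1+10h)\,\mathsf p_0\Psi(x)-\rho.$$
Since $h\le1/2$ and $\mathsf p_0\ge1/2$, this gives $2\rho\ge h\Psi(x)$. By Jensen's inequality, $\Psi(x)$ is at least the normal tail probability at $x$, which exceeds $e^{-x^2}$. This is (3.1). $\square$

## References

Asmussen, S., Glynn, P. W. and Thorisson, H. (1992). Stationarity detection in the initial transient problem. *ACM Transactions on Modeling and Computer Simulation* **2** 130–157.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics* **27** 1115–1122.

Bertail, P. and Clémençon, S. (2006). Regenerative block bootstrap for Markov chains. *Bernoulli* **12** 689–712.

Doss, H. and Tan, A. (2014). Estimates and standard errors for ratios of normalizing constants from multiple Markov chains via regeneration. *Journal of the Royal Statistical Society,* Series B **76** 683–712.

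Geyer, C. J. (1994). Estimating normalizing constants and reweighting mixtures in Markov chain Monte Carlo. Tech. Rep. 568r, University of Minnesota.

Gopalan, P. and Yehudayoff, A. (2020). Concentration for limited independence via inequalities for the elementary symmetric polynomials. *Theory of Computing* **16**.

Götze, F. and Künsch, H. R. (1996). Second-order correctness of the blockwise bootstrap for stationary observations. *Annals of Statistics* **24** 1914–1933.

Huber, M. (2017). A Bernoulli mean estimate with known relative error distribution. *Random Structures and Algorithms* **50** 173–182.

Huber, M. and Schott, S. (2014). Random construction of interpolating sets for high-dimensional integration. *Journal of Applied Probability* **51** 92–105.

Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation* **4** 213–219.

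Li, X. S., Van Koten, B., Dinner, A. R. and Thiede, E. H. (2023). Understanding the sources of error in MBAR through asymptotic analysis. *Journal of Chemical Physics* **158** 214107.

Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.

Micaletto, G. (2026). Finite-sample bounds for estimating normalizing constants by classification. arXiv:2610.17403.

Nummelin, E. and Tuominen, P. (1982). Geometric ergodicity of Harris recurrent Markov chains with applications to renewal theory. *Stochastic Processes and their Applications* **12** 187–202.

Ramdas, A. and Martinez-Taboada, D. (2026). Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058.

Roy, V. and Evangelou, E. (2019). Selection of proposal distributions for generalized importance sampling estimators. arXiv:1805.00829.

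Roy, V., Tan, A. and Flegal, J. M. (2018). Estimating standard errors for importance sampling estimators with multiple Markov chains. *Statistica Sinica* **28** 1079–1101.

Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. *Annals of Mathematical Statistics* **16** 243–258.

Thiede, E. H., Van Koten, B., Weare, J. and Dinner, A. R. (2016). Eigenvector method for umbrella sampling enables error analysis. *Journal of Chemical Physics* **145** 084115.

Vardi, Y. (1985). Empirical distributions in selection bias models. *Annals of Statistics* **13** 178–203.
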